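# Computing the total variation error of a Gaussian approximation in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a log-concave density known up to its normalizing constant, and let $g$ be a Gaussian, such as the Laplace approximation of $f$. We prove that the total variation distance between $f$ and $g$ can be computed to within $\epsilon$ from $\mathrm{poly}(1/\epsilon)$ evaluations of the unnormalized density. This number does not depend on the dimension, and no smoothness, curvature or closeness is assumed. When the distance is bounded away from 1, the number is $\epsilon^{-2-o(1)}$, and the exponent 2 is optimal.

The error can also be corrected. Sampling from $f$ and computing its normalizing constant take a number of evaluations that is polynomial in $1/\epsilon$ and $1/(1-TV(f,g))$, again independently of the dimension.

---

A posterior on $\mathbb R^d$ usually comes as an unnormalized density $\tilde f=\exp(-\phi_f)$ with unknown integral $Z$. It is common to replace $f=\tilde f/Z$ by a Gaussian $g$, obtained from Laplace's method, variational inference or expectation propagation. The user then wants to know how large the error is for the posterior at hand.

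Dehaene (2017) proposed to answer this question for log-concave $f$ through averages under $g$. The computable form of his bound is approximate, with a remainder that involves the maximum of a third-derivative tensor (Dehaene, 2019). Later non-asymptotic bounds also need uniform control of higher derivatives, and they are informative when the error is small (Kasprzak et al., 2022; Spokoiny, 2022; Katsevich, 2023).

The error itself is a simple average under $g$ once $Z$ is known. However, general algorithms for log-concave integration and sampling use a number of evaluations that grows polynomially with $d$ (Lovász and Vempala, 2006; Kook and Vempala, 2026). Dimension-free guarantees are known when $\log(f/g)$ satisfies Lipschitz conditions (Hairer et al., 2014; Gopi et al., 2022; Vence-Nogueira, 2026), is concave and smooth (Andrieu et al., 2024), or is quasi-concave and bounded below on balls (Kim and Rao, 2026). Their constants depend on these extra conditions, none of which follows from log-concavity.

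We show that log-concavity alone is enough to compute the error, however large it is, with a dimension-free number of evaluations.

## 1 A dimension-free computability theorem

**Assumptions.** We assume that $\phi_f:\mathbb R^d\to(-\infty,\infty]$ is convex and that $0<Z<\infty$. Kinks, flat regions and hard constraints are all allowed. The approximation $g$ is any Gaussian density with known mean and covariance. Algorithms are randomized, use real arithmetic, and see the target only by evaluating $\tilde f$ at points of their choice. The letter $C$ denotes absolute constants whose value may change from line to line.

Some shape assumption is needed. Without one, $\tilde f$ could keep half of its mass in a distant bump that no evaluation finds.

**Strategy.** Standardize $g$ to $N(0,I_d)$ and put $h=\log(f/g)$. Importance sampling from $g$ is not enough, because $h$ can be of order $\epsilon^{-2}$ on most of the mass of $f$ while $TV(f,g)\le1-\epsilon$.

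We therefore split a Gaussian draw as $x=m+\sqrt\tau\,\xi$, with $m\sim N(0,(1-\tau)I_d)$ and $\tau$ small. The proof has three parts.

1. For a dimension-free choice of $\tau$, the importance weights of $x$ *given* $m$ are of polynomial size. This is the main step. We write $f$ as the solution of a control problem for Brownian motion. Convexity of $\phi_f$ makes this problem strongly convex in every direction except that of drifts which are constant in time, and such drifts spend only a fraction $\tau$ of their energy during $[1-\tau,1]$.
2. It follows that the preconditioned Crank–Nicolson chain (pCN; Cotter et al., 2013) built on $g$ mixes in dimension-free time, provided that $f$ and $g$ overlap.
3. We check the overlap by raising $c$ step by step in the log-concave truncations $\min(\tilde f,cg)$. Each step certifies the mixing time needed for the next.

**Measuring the overlap.** The only feature of the problem that enters our bounds is
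$$\omega=\int\min(f,g)=1-TV(f,g).$$
For $0<\delta,\epsilon\le1/2$, define
$$T(\delta,\epsilon)=\exp\sqrt{\log\frac1\delta\,\log\frac1{\delta\epsilon}}.$$
We have $1/\delta\le T\le1/(\delta\epsilon)$, and $T=\epsilon^{-o(1)}$ when $\epsilon\to0$ with $\delta$ fixed.

**Theorem 1.** *Computing and correcting the error.*

*There are algorithms with the following guarantees, for every $d$, every log-concave $\tilde f$, every Gaussian $g$ and every $\epsilon\in(0,1/2]$.*

1. *The first uses at most $\epsilon^{-C}$ evaluations. With probability at least $3/4$, it returns $TV(f,g)$ to within $\epsilon$ and uses at most $\epsilon^{-2}T(\delta,\epsilon)^C$ evaluations, where $\delta=\min\{1/2,\max(\omega,\epsilon)\}$.*
2. *With probability at least $3/4$, the second returns $\log Z$ to within $\epsilon$ and uses at most $\epsilon^{-2}T(\delta,\epsilon)^C$ evaluations, where $\delta=\min(1/2,\omega)$.*
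3. *Given any $\delta\le\min(1/2,\omega)$, the third uses at most $\epsilon^{-1}T(\delta,\epsilon)^C$ evaluations and returns a point whose law is within total variation $\epsilon$ of $f$.*

*The first two algorithms are given no information about $\omega$.*

The next theorem shows that the exponent 2 cannot be lowered, that averages under $g$ cannot replace the chain, and that sampling must cost a power of $1/\omega$.

**Theorem 2.** *Lower bounds.*

*Let $\epsilon\le1/100$ and $\delta\le1/2$. The following worst-case bounds hold even when $g$ is the Laplace approximation of $f$.*

1. *In high enough dimension, estimating $TV(f,g)$ to within $\epsilon$ with probability $3/4$ requires $\epsilon^{-2}/C$ evaluations, even if $TV(f,g)\le1/2$ is promised.*
2. *If $\tilde f$ is evaluated only at independent draws from $g$, the same task without the promise requires $\frac14\exp(1/(32\epsilon^2))$ evaluations, even for $d=1$.*
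3. *In high enough dimension, sampling within total variation $1/4$ of $f$ under the promise $\omega\ge\delta$ requires $\delta^{-2}/C-1$ evaluations.*

**Computability.** The algorithms consist of Gaussian draws, pCN steps and empirical means. Once the covariance of $g$ has been factorized, each evaluation comes with $O(d^2)$ further operations.

Theorem 1 also gives the divergence studied by Dehaene, since
$$KL(g,f)=\log Z-\mathbb E_g\log(\tilde f/g).$$
The last term is an ordinary average, which takes $O(1+\mathrm{var}_g(h)/\epsilon^2)$ draws. The Bretagnolle–Huber inequality gives $\omega\ge\frac12e^{-KL(g,f)}$. So when the divergence is bounded, $\log Z$ costs $\epsilon^{-2-o(1)}$ evaluations.

**Example: logistic regression.** Take $n$ observations, a Gaussian prior and the Laplace approximation. Here $h$ grows quadratically along the span of the covariates, so it is neither globally Lipschitz nor quasi-concave. Theorem 1 computes the total variation error in $(nd+d^2)\epsilon^{-C}$ operations, for every dataset and every relation between $n$ and $d$.

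Four of the five examples of Dehaene (2017) have a reported $KL(g,f)$ of at most $0.38$. Pinsker's inequality then gives $\omega>1/2$, which is the regime of $\epsilon^{-2-o(1)}$ evaluations. The theorem applies equally to Gaussian approximations under an $\ell_1$ prior, a hinge loss or convex constraints.

## 2 Conclusion

For log-concave targets, the total variation error of a Gaussian approximation can be computed with a number of evaluations that is bounded in terms of the required precision alone. Any Gaussian that shares a fixed fraction of its mass with the target removes the dimension from the number of evaluations needed to sample from it or to integrate it.

The dependence on the overlap is not optimized. Our bound on the decorrelation time of pCN is of order $\omega^{-20}$ up to logarithms, while the lower bound for sampling is $\omega^{-2}$. Finding the right exponent, and constants small enough for routine use, remains open.

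## References

- Andrieu, C., Lee, A., Power, S., Wang, A. Q. (2022). Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. *Ann. Statist.* 50.
- Andrieu, C., Lee, A., Power, S., Wang, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains. *Ann. Appl. Probab.* 34.
- Bennett, C. H. (1976). Efficient estimation of free energy differences from Monte Carlo data. *J. Comput. Phys.* 22.
- Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* 27.
- Borell, C. (2000). Diffusion equations and geometric inequalities. *Potential Anal.* 12.
- Boué, M., Dupuis, P. (1998). A variational representation for certain functionals of Brownian motion. *Ann. Probab.* 26.
- Chen, W.-K. (2023). A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses. arXiv:2311.08351.
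- Chen, Y., Chewi, S., Salim, A., Wibisono, A. (2022). Improved analysis for a proximal algorithm for sampling. *COLT*.
- Cotter, S. L., Roberts, G. O., Stuart, A. M., White, D. (2013). MCMC methods for functions. *Statist. Sci.* 28.
- Dehaene, G. (2017). Computing the quality of the Laplace approximation. arXiv preprint.
- Dehaene, G. (2019). A deterministic and computable Bernstein-von Mises theorem. arXiv:1904.02505.
- Gopi, S., Lee, Y. T., Liu, D. (2022). Private convex optimization via exponential mechanism. *COLT*.
- Hairer, M., Stuart, A. M., Vollmer, S. J. (2014). Spectral gaps for a Metropolis–Hastings algorithm in infinite dimensions. *Ann. Appl. Probab.* 24.
- Kasprzak, M. J., Giordano, R., Broderick, T. (2022). How good is your Laplace approximation of the Bayesian posterior? arXiv:2209.14992.
- Katsevich, A. (2023). The Laplace approximation accuracy in high dimensions: a refined analysis and new skew adjustment. arXiv:2306.07262.
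- Kim, M., Rao, V. (2026). Spectral gap inheritance for Metropolis-Hastings with reversible proposals. arXiv:2611.02381.
- Klartag, B. (2017). Needle decompositions in Riemannian geometry. *Mem. Amer. Math. Soc.* 249. arXiv:1408.6322.
- Kook, Y., Vempala, S. S. (2026). A unified complexity bound for logconcave sampling. arXiv:2606.12694.
- Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 49.
- Lovász, L., Vempala, S. (2006). Fast algorithms for logconcave functions. *FOCS*.
- Milman, E. (2009). On the role of convexity in isoperimetry, spectral gap and concentration. *Invent. Math.* 177.
- Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Lecture Notes in Math.* 1807.
- Spokoiny, V. (2022). Dimension free non-asymptotic bounds on the accuracy of high dimensional Laplace approximation. arXiv:2204.11038.
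- Vence-Nogueira, R. (2026). The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381.

# Appendix: proofs and detailed statements

Section A proves Theorem 1, and Section B proves Theorem 2. The detailed mixing bound for pCN is Theorem 6.

## A Computing the total variation distance

### A.1 Standardizing and splitting

An affine change of variable makes $g$ the standard Gaussian density. We may take $\phi_f$ lower semicontinuous: this changes $\tilde f$ on a null set, which our algorithms almost surely never query. We write $f(S)$ and $g(S)$ for the masses of a set $S$, and
$$h=\log(f/g),\qquad r=\tilde f/g=Ze^h.$$
The algorithms can evaluate $r$. Log-concavity says that $|x|^2/2-h(x)$ is convex.

Fix $\tau\in(0,1)$ and let $B$ be a standard Brownian motion in $\mathbb R^d$. Let $\pi_0$ be the law of $(m,x)=(B_{1-\tau},B_1)$. Under $\pi_0$, the density of $x$ given $m$ is $g_m=N(m,\tau I_d)$. Define
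$$\pi=e^{h(x)}\pi_0,\qquad z(m)=\int e^hg_m,\qquad \ell(m,x)=\frac{e^{h(x)}}{z(m)}.$$
Since $g_m/g$ is bounded and positive, $0<z(m)<\infty$. Under $\pi$:

- $x$ has density $f$;
- $m=(1-\tau)x+\sqrt{\tau(1-\tau)}\,\xi$, with $\xi$ standard Gaussian and independent of $x$;
- $x$ given $m$ has density $\ell(m,\cdot)g_m$.

We call $\ell$ the *local weight*. From now on $0<\delta\le1/2$ and $H=\log(16/\delta)$.

### A.2 The large-scale shape of $f$

**Lemma 3.** *Consequences of overlap. Suppose that $\omega\ge\delta$.*

*(a) $f$ satisfies a Poincaré inequality with constant $C_P\le128H/\delta^2$.*

*(b) For every $y\ge0$, $\;f\big(h\ge4H(1+y)^2\big)\le2e^{-\delta y/5}$.*

Part (a), with a larger power of $1/\delta$, follows from Milman (2009, Theorem 5.5). We obtain both parts from one decomposition.

*Proof.* Let $S$ be a Borel set with $0<f(S)<1$. Apply Klartag (2017, Theorem 1.2) to Lebesgue measure and the function $(1_S-f(S))f$, which has zero integral and a finite first moment. This gives a partition of $\mathbb R^d$ into points and intervals of lines $I$, and a disintegration $dx=\int\lambda_I\,\nu(dI)$. For almost every $I$, the function has zero $\lambda_I$-integral. If $I$ is not a point, then $\lambda_I$ has a positive log-concave density with respect to arclength $t$. For $d=1$, use the single interval $\mathbb R$.

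The points carry no $f$-mass, because $1_S-f(S)$ never vanishes, and we discard them. Let $f_I,g_I$ be the densities of $f\lambda_I,g\lambda_I$ in the variable $t$. Let $F_I,G_I$ be their masses, and let $O_I=\int\min(f_I,g_I)$. Then
$$\int F_I\,d\nu=1,\qquad\int G_I\,d\nu\le1,\qquad\int O_I\,d\nu=\omega.$$
The probability density $p_I=f_I/F_I$ is log-concave and gives mass $f(S)$ to $S$. The density $g_I/G_I$ is 1-strongly log-concave. If $c_I$ is its mean and $R=\sqrt{2H}$, Gaussian concentration gives
$$\int_{|t-c_I|>R}g_I\le2e^{-R^2/2}G_I=\delta G_I/8.\tag{1}$$

*(a)* By (1), $\sup f_I\ge(O_I-\delta G_I/8)/(2R)$. The Cheeger constant of a log-concave probability density $p$ on the line is twice its value at the median (Bobkov, 1999). This is at least $\sup p$, because $p$ composed with its quantile function is concave and nonnegative. Write $f^+(S)$ for the Minkowski boundary measure. Fatou's lemma gives
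$$\frac{f^+(S)}{\min(f(S),1-f(S))}\ge\int\frac{O_I-\delta G_I/8}{2R}\,d\nu\ge\frac{\delta}{4R}.$$
Since $S$ was arbitrary, Cheeger's inequality yields $C_P\le4(4R/\delta)^2=128H/\delta^2$.

*(b)* Take $S=\{h\ge4H(1+y)^2\}$. We may assume $f(S)>0$. Also $f(S)<1$, since otherwise $\omega\le g(S)\le e^{-4H}<\delta$.

There is an interval with $O_I\ge\frac\delta2(F_I+G_I)>0$. On it, let
$$U=\{t:\ |t-c_I|\le R,\ |h(t)|\le H\}.$$
We have $\int_{h>H}g_I\le\delta F_I/16$ and $\int_{h<-H}f_I\le\delta G_I/16$. Subtracting these and (1) from $O_I$ gives $p_I(U)\ge7\delta/16>2\delta/5$. So there are points $t_1<t_2<t_3$ of $U$ such that $[t_1,t_2]$ and $[t_2,t_3]$ each have $p_I$-mass at least $\delta/5$.

Put $s=t_2-t_1$, so that $s^2\le8H$. Concavity of $h(t)-t^2/2$ gives, for $0\le v\le y$,
$$h(t_2+vs)\le(1+v)h(t_2)-vh(t_1)+\tfrac12v(1+v)s^2\le H(1+6v+4v^2)<4H(1+y)^2.$$
Thus $S$ misses $[t_2,t_2+ys]$.

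The survival function of $p_I$ is log-concave, and its value at $t_2$ is at most $1-\delta/5$ times its value at $t_1$. Its value at $t_2+ys$ is therefore at most $e^{-\delta y/5}$. This bounds the mass of $S$ to the right of $t_2$. Using $t_3$ in place of $t_1$ gives the same bound to the left. Hence $f(S)=p_I(S)\le2e^{-\delta y/5}$. ∎

### A.3 Bounding the local weights

Lemma 3 allows the global weight $e^h$ to be exponential in $\delta^{-2}$. In the next lemma, the size of $h$ only appears multiplied by $\tau$.

**Lemma 4.** *Sets with small Gaussian sections.*

*Let $K\ge1$, $M\ge0$, and let $E\subset\mathbb R^d\times\mathbb R^d$ be a Borel set. Suppose that $g_m(\{x:(m,x)\in E\})\le1/K$ for every $m$, and that $h(x)<M$ on $E$. If $\pi(E)=e^{-b}>0$, then*
$$\sqrt{\log K}\le2\sqrt{\log(1/\omega)}+\sqrt b+\sqrt{\tau(M+b)}.\tag{2}$$

We use the variational formula of Boué and Dupuis (1998). A *drift* is a process $u$, progressively measurable for the augmented filtration of $B$, such that
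$$\|u\|^2:=\tfrac12\,\mathbb E\int_0^1|u_t|^2dt<\infty.$$
Put $X^u_t=B_t+\int_0^tu_s\,ds$. The formula states that, for every bounded measurable functional $\Phi$ of the path,
$$\log\mathbb E\,e^{\Phi(B)}=\sup_u\big\{\mathbb E\,\Phi(X^u)-\|u\|^2\big\}.\tag{3}$$
Taking convex combinations of drifts in (3) is an idea of Borell (2000); see also Lehec (2013). W.-K. Chen (2023) uses it in the case that corresponds to concave $h$.

*Proof.* **Step 0: we may assume that $\phi_f$ is Lipschitz.** The functions $\phi_k(x)=\inf_y\{\phi_f(y)+k|x-y|\}$ are convex and Lipschitz, and they increase to $\phi_f$. Integrability of $\tilde f$ gives $\phi_f(x)\ge a|x|-a'$ for some $a>0$ and $a'$, and $\phi_k$ obeys the same bound for $k\ge a$. The corresponding normalized densities therefore converge to $f$ pointwise, with an integrable majorant. With the obvious notation, $\omega_k\to\omega$ and $\pi_k(E\cap\{h_k<M\})\to\pi(E)$. So (2) passes to the limit.

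When $\phi_f$ is Lipschitz, $h$ is bounded below and has quadratic growth. All expectations below are then finite.

**Step 1: convexity of the control problem.** Define
$$J(u)=\|u\|^2-\mathbb E\,h(X_1^u).$$
Apply (3) to $\min(h(B_1),N)$ and let $N\to\infty$. Since $\int e^hg=1$, this shows that $J\ge0$.

Let $\bar u=\int_0^1u_t\,dt$, viewed as a process that is constant in time (it is not adapted). Define the Hilbertian seminorm $Q(u)=\|u-\bar u\|$. Then
$$Q(u)^2=\|u\|^2-\tfrac12\mathbb E|\bar u|^2.$$
Write $h(x)=|x|^2/2-\phi(x)$ with $\phi$ convex. Since $X^u_1=B_1+\bar u$,
$$J(u)=Q(u)^2-\frac d2-\mathbb E[B_1\cdot\bar u]+\mathbb E\,\phi(B_1+\bar u).$$
Thus $J-Q^2$ is convex. For drifts $v,w$ and $0<t<1$, it follows that
$$0\le J((1-t)v+tw)\le(1-t)J(v)+tJ(w)-t(1-t)Q(w-v)^2.$$
Dividing by $t(1-t)$ and optimizing over $t$ gives
$$Q(w-v)\le\sqrt{J(v)}+\sqrt{J(w)}.\tag{4}$$

**Step 2: a drift supplied by the overlap.** Apply (3) to $\Phi(B)=\min(h(B_1),0)$. The left side is $\log\omega$. So for each $\eta>0$ there is a drift $v$ with
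$$\|v\|^2-\mathbb E\min(h(X^v_1),0)\le\log(1/\omega)+\eta.$$
The left side of this inequality is at least $J(v)$, and it is also at least $\|v\|^2\ge Q(v)^2$. Use (4) and the triangle inequality, and let $\eta\to0$. Every drift $w$ then satisfies
$$Q(w)\le2\sqrt{\log(1/\omega)}+\sqrt{J(w)}.\tag{5}$$

**Step 3: a drift that reaches $E$.** Apply (3) to
$$\Phi(B)=\min(h(B_1),M)-N\,1_{E^c}(B_{1-\tau},B_1).$$
Here $\mathbb Ee^{\Phi(B)}\ge\pi(E)=e^{-b}$. Choose a drift $w$ within $1/N$ of the supremum, and let $p_N=\mathbb P((X^w_{1-\tau},X^w_1)\in E)$. Then
$$J(w)+N(1-p_N)\le b+1/N,\qquad\|w\|^2\le M+b+1/N.$$
Since $J\ge0$, we have $p_N\to1$.

Let $w'=w\,1_{[1-\tau,1]}$. On this time interval, split $w$ as $(w-\bar w)+\bar w$, and recall that $\|\bar w\|\le\|w\|$. With (5), this gives
$$\|w'\|\le Q(w)+\sqrt\tau\,\|w\|\le2\sqrt{\log(1/\omega)}+\sqrt{b+1/N}+\sqrt{\tau(M+b+1/N)}.\tag{6}$$

**Step 4: the energy needed to enter $E$.** Condition on $B$ up to time $1-\tau$. This fixes $m=X^w_{1-\tau}$, and the rest of $w$ is a drift for the remaining Brownian increments. Apply (3) on that last interval to the functional $\lambda1_E(m,\cdot)$ of the endpoint, with $\lambda>0$, and take expectations. The assumption on the sections gives
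$$\lambda p_N-\|w'\|^2\le\log(1+e^\lambda/K).$$
Insert (6), let $N\to\infty$, and then let $\lambda\to\infty$. Since $\lambda-\log(1+e^\lambda/K)\to\log K$, we obtain (2). ∎

We now fix the parameters. Given $\delta$ and $\rho\in(0,1/2]$, set
$$L=\log\frac e{\delta\rho},\qquad\tau=\frac{\delta^2}{L^4},\qquad\Gamma=2+\frac{128H}{\delta^2\tau},\qquad\Lambda=\log\frac1\delta,\qquad b_0=\log\frac1{\delta^4\rho}.\tag{7}$$
Note that $L>2$ and $\Gamma\le CL^5\delta^{-4}$.

**Lemma 5.** *Tail of the local weight.*

*If $\omega\ge\delta$, then for every $K\ge1$,*
$$\pi(\ell>K)\le\frac\rho{2\Gamma}+\frac{D_0}K,\qquad D_0=L^C\delta^{-4}e^{4\sqrt{\Lambda b_0}}.$$

*Proof.* Put $\beta=\rho/(4\Gamma)$, so that $\log(1/\beta)\le b_0+C\log L\le CL$. By Lemma 3(b), there is $M\le CL^3/\delta^2$ with $f(h\ge M)\le\beta$.

Let $E=\{\ell>K,\ h<M\}$. By Markov's inequality, its sections have $g_m$-mass at most $1/K$. If $\pi(E)\le\beta$, we are done. Otherwise $\pi(E)=e^{-b}$ with $b\le\log(1/\beta)$. The last term of (2) is then at most $C/\sqrt L$, and the other two are at most $C\sqrt L$. Squaring (2), and using $\Lambda\le b_0$, gives
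$$\log K\le b+4\Lambda+4\sqrt{\Lambda b}+C\le b+4\Lambda+4\sqrt{\Lambda b_0}+C\log L.$$
This says that $\pi(E)\le D_0/K$. ∎

### A.4 Mixing of the pCN chain

From a state $x$ with $f(x)>0$, the pCN chain proposes
$$x'=(1-\tau)x+\sqrt{2\tau-\tau^2}\,\xi,\qquad\xi\sim g,$$
and accepts with probability $\min(1,r(x')/r(x))$. Each step uses one evaluation. The transition operator $P$ is reversible with respect to $f$.

**Theorem 6.** *A detailed mixing bound.*

*Suppose that $\omega\ge\delta$, and take $\tau$ as in (7). For the stationary chain, all measurable $\psi,\chi:\mathbb R^d\to[0,1]$ and all $n\ge1$,*
$$|\mathrm{cov}(\psi(X_0),\chi(X_n))|\le\rho+\frac Dn,\qquad D=L^C\delta^{-12}e^{4\sqrt{\Lambda b_0}}.$$
*In particular, $D\le T(\delta,\rho)^C$.*

*Proof.* We first recall the argument for the spectral gap of the Gibbs sampler on $(m,x)$, which is a proximal sampler (compare Y. Chen et al., 2022).

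Under $\pi$, the density of $x$ given $m$ is proportional to
$$f(x)\exp\Big(\frac{m\cdot x}\tau-\frac{(1-\tau)|x|^2}{2\tau}\Big).$$
By the Brascamp–Lieb inequality, its covariance is at most $\frac\tau{1-\tau}I_d$. The function $\bar\psi(m)=\mathbb E_\pi[\psi\mid m]$ has gradient $\mathrm{cov}(\psi,x\mid m)/\tau$. Hence
$$|\nabla\bar\psi|^2\le\frac{\mathrm{var}(\psi\mid m)}{\tau(1-\tau)}.$$
As $m$ is a sum of two independent variables, its Poincaré constant is at most $(1-\tau)^2C_P+\tau(1-\tau)$. The law of total variance and Lemma 3(a) now give
$$\mathrm{var}_f(\psi)\le(2+C_P/\tau)\,\mathbb E_\pi\mathrm{var}(\psi\mid m)\le\Gamma\,\mathbb E_\pi\mathrm{var}(\psi\mid m).\tag{8}$$

Next we compare with pCN. Under $\pi_0$, two conditionally independent draws from $g_m$ are standard Gaussians with cross-covariance $(1-\tau)I_d$. This is also the joint law of a draw from $g$ and its pCN proposal. Writing $\ell=\ell(m,x)$ and $\ell'=\ell(m,x')$, the Dirichlet form of $P$ is therefore
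$$\mathcal E(\psi)=\langle\psi,(I-P)\psi\rangle_f=\tfrac12\,\mathbb E_{m\sim\pi}\iint(\psi(x)-\psi(x'))^2\min(\ell,\ell')\,g_m(x)g_m(x')\,dx\,dx'.$$
The same expression with $\ell\ell'$ in place of $\min(\ell,\ell')$ equals $\mathbb E_\pi\mathrm{var}(\psi\mid m)$. When both weights are at most $K$, we have $\ell\ell'\le K\min(\ell,\ell')$. The other pairs contribute at most $\pi(\ell>K)$. By (8) and Lemma 5,
$$\mathrm{var}_f(\psi)\le\Gamma K\,\mathcal E(\psi)+a,\qquad a=\frac\rho2+\frac{\Gamma D_0}K.\tag{9}$$

This is a weak Poincaré inequality, and we iterate it in the usual way (Andrieu et al., 2022). The kernel $\min(\ell,\ell')=\int_0^\infty1_{\ell>t}1_{\ell'>t}\,dt$ is positive semidefinite, and rejections add a nonnegative multiplication operator. Thus $0\le P\le I$.

Let $v_j=\mathrm{var}_f(P^j\psi)$. Since $I-P^2\ge I-P$, applying (9) to $P^j\psi$ gives
$$v_j-v_{j+1}\ge\mathcal E(P^j\psi)\ge\frac{v_j-a}{\Gamma K}.$$
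It follows that $v_j\le a+e^{-j/(\Gamma K)}$, and the same holds for $\chi$. By reversibility and the Cauchy–Schwarz inequality,
$$|\mathrm{cov}(\psi(X_0),\chi(X_n))|\le a+e^{-\lfloor n/2\rfloor/(\Gamma K)}.$$
Choose $K=\lfloor n/2\rfloor/(\Gamma\log(2/\rho))$. If $K\ge1$, the right side is at most $\rho+3\Gamma^2D_0\log(2/\rho)/n$. If $K<1$, this last expression exceeds 1 and bounds the covariance trivially. Substituting the bounds on $\Gamma$ and $D_0$ completes the proof. ∎

### A.5 Computing when the overlap is bounded below

In this subsection, a number $\delta\le\omega$ is given and $T=T(\delta,\epsilon)$. Constants, powers of $1/\delta$ and powers of $\log(1/\epsilon)$ are all at most $T^C$. So is $T(\delta,\rho)$ whenever $\rho\ge(\delta\epsilon)^C$.

To start the chain, draw $k$ independent points from $g$, and let $X^\star$ be one at which $r$ is largest. Since
$$\omega=\mathbb E_g\min(r/Z,1)\le\delta/2+g(r\ge\delta Z/2),$$
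the event $\mathcal A=\{r(X^\star)\ge\delta Z/2\}$ satisfies, for every Borel set $S$,
$$\mathbb P(\mathcal A^c)\le e^{-k\delta/2},\qquad\mathbb P(X^\star\in S,\ \mathcal A)\le k\,g(S\cap\{r\ge\delta Z/2\})\le Wf(S),\tag{10}$$
where $W=2k/\delta$. If a step below is undefined, for instance because $r(X^\star)=0$, the procedure returns an arbitrary value.

**Lemma 7.** *Sampling and estimation. Suppose that $\omega\ge\delta$.*

*(a) A point with law within total variation $\epsilon$ of $f$ can be produced with $\epsilon^{-1}T^C$ evaluations.*

*(b) For $\alpha\le1/2$, both $\log Z$ and $\omega$ can be estimated to within $\epsilon$, with probability at least $1-\alpha$, using $\epsilon^{-2}T^C\log(1/\alpha)$ evaluations.*

*The bounds on the number of evaluations hold even if $\omega<\delta$.*

*Proof.* *(a)* Take $k=\lceil(2/\delta)\log(2/\epsilon)\rceil$ and $\rho=\epsilon/(4W)$, and run $n=\lceil D/\rho\rceil$ steps from $X^\star$. By (10), the law of $X^\star$ restricted to $\mathcal A$ has density $W\psi f$ for some $0\le\psi\le1$. Theorem 6 with $\chi=1_S$ gives
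$$|\mathbb P(X_n\in S)-f(S)|\le\mathbb P(\mathcal A^c)+W(\rho+D/n)\le\epsilon.$$

*(b)* We use the acceptance-ratio identity of Bennett (1976). For $c>0$, let
$$A_g(c)=\mathbb E_g\min(r/c,1),\qquad A_f(c)=\mathbb E_f\min(c/r,1).$$
Both $cA_g(c)$ and $ZA_f(c)$ equal $\int\min(\tilde f,cg)$. Hence
$$Z=c\,\frac{A_g(c)}{A_f(c)},\qquad\omega=A_g(Z)=A_f(Z).$$

Take $k=\lceil8/\delta\rceil$ and $c=r(X^\star)$. By (10) and Markov's inequality, $\delta Z/2\le c\le50kZ\le450Z/\delta$ with probability at least $0.96$. We have $A_g(c)\ge\omega\min(1,Z/c)$ and $A_f(c)\ge\omega\min(1,c/Z)$, so both are then at least $\delta^2/450$. Put $\eta=\epsilon\delta^2/4500$.

A mean over $C\eta^{-2}$ new Gaussian draws estimates $A_g(c)$ to within $\eta$ with probability $0.98$.

Estimate $A_f(c)$ by a mean over $n$ states of the chain, started at an independent copy of $X^\star$, with $\rho=\eta^2/(100W)$. For the stationary chain, Theorem 6 bounds the variance of this mean by
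$$\rho+\frac{1+2D(1+\log n)}n.$$
This is at most $2\rho$ for some $n\le\epsilon^{-2}T^C$. By (10) and Chebyshev's inequality, the error from the actual start exceeds $\eta$ with probability at most $0.02+2W\rho/\eta^2=0.04$.

If all these steps succeed, both relative errors are at most $\epsilon/10$, and the resulting estimate satisfies $|\log(\hat Z/Z)|\le\epsilon/2$. The map $t\mapsto A_g(e^t)$ is 1-Lipschitz, so $|A_g(\hat Z)-\omega|\le\epsilon/2$. A further $C\epsilon^{-2}$ draws estimate $A_g(\hat Z)$ to within $\epsilon/2$ with probability $0.98$.

The total failure probability is at most $0.12$. Taking medians over $C\log(1/\alpha)$ independent runs reduces it to $\alpha$. ∎

### A.6 Certifying the overlap

Lemma 7 can fail without warning when $\omega<\delta$. To remove this hypothesis, consider the truncated targets
$$\tilde f_c=\min(\tilde f,cg),\qquad Z_c=\int\tilde f_c,\qquad f_c=\tilde f_c/Z_c,\qquad\omega_c=\int\min(f_c,g).$$
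Each $\tilde f_c$ is log-concave and costs one evaluation of $\tilde f$. The value $c=\infty$ gives back $f$.

**Lemma 8.** *Truncated targets.*

*(a) For $0<c<c'\le\infty$, we have $\omega_c=A_g(Z_c)$ and $\omega_c\ge\omega_{c'}\ge\omega_cZ_c/Z_{c'}$. In particular, $\omega_{2c}\ge\omega_c/2$.*

*(b) Let $M_\delta=2\cdot10^6\,\delta^{-4}\log^2(16/\delta)$. If $\omega_c\ge2\delta$ and $c\ge2e^{M_\delta}Z_c$, then $\omega\ge\delta$.*

*Proof.* *(a)* Since $Z_c\le c$, we have $\omega_c=\mathbb E_g\min(r/Z_c,c/Z_c,1)=A_g(Z_c)$. The inequalities hold because $A_g(t)$ is nonincreasing, $tA_g(t)=Z_t$ is nondecreasing, and $Z_{2c}\le2Z_c$.

*(b)* By (a), it suffices to show that $Z\le2Z_c$. Suppose not. Then there is a finite $c'>c$ with $Z_{c'}=2Z_c$, and $\omega_t\ge\delta$ for all $t\in[c,c']$. From $Z_t=\int_0^tg(r>s)\,ds$ we get, for almost every $t$,
$$\frac{d\log Z_t}{d\log t}=\frac{t\,g(r>t)}{Z_t}=f_t(r>t).$$
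For $t\in[c,c']$, on the set $\{r>t\}$ we have
$$\log(f_t/g)=\log(t/Z_t)\ge M_\delta+\log(t/c).$$
Let $\kappa=\delta/(10\sqrt H)$. Lemma 3(b), applied to $f_t$, gives $f_t(\log(f_t/g)\ge s)\le3e^{-\kappa\sqrt s}$ for $s\ge4H$. Integrating in $\log t$, and using $e^{-y}\le24/y^4$, we obtain
$$\log2\le3\int_{M_\delta}^\infty e^{-\kappa\sqrt s}\,ds\le\frac{72}{\kappa^4M_\delta}=0.36.$$
This is a contradiction. ∎

**Lemma 9.** *A test for overlap.*

*There is a test using at most $\delta^{-C}$ evaluations which, with probability at least $1-\delta/10$, accepts if $\omega\ge\delta$ and rejects if $\omega<\delta/4$.*

*Proof.* Set
$$\alpha=\frac\delta{30},\qquad k=\Big\lceil\frac4\delta\log\frac1\alpha\Big\rceil,\qquad j_*=\Big\lceil\log_2\frac{8e^{M_{\delta/4}}}\delta\Big\rceil.$$
The test is as follows.

1. Let $c_0$ be the largest value of $r$ among $k$ draws from $g$. Reject if $c_0=0$.
2. For $j=0,\dots,j_*$, put $c_j=2^jc_0$ and estimate $\omega_{c_j}$ by Lemma 7(b). Use the presumed lower bound $\alpha/k$, accuracy $\delta/4$ and failure probability $\alpha/(j_*+1)$. Reject if the estimate is below $3\delta/4$.
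3. Accept if no step has rejected.

Since $j_*\le\delta^{-C}$, the cost is at most $\delta^{-C}$.

Represent the $k$ values of $r$ as quantiles of independent uniform variables, and let $V$ be one minus the largest of these variables. Then $g(r>c_0)\le V\le g(r\ge c_0)$. Moreover $\mathbb P(V<\alpha/k)\le\alpha$ and $\mathbb P(V\ge\delta/4)\le\alpha$. So with probability at least $1-3\alpha$, we have
$$g(r\ge c_0)\ge\alpha/k,\qquad g(r>c_0)<\delta/4,\tag{11}$$
and every call whose presumed lower bound is valid returns an accurate estimate. We work on this event.

Every call that is made is then valid. For the first call, $\omega_{c_0}=A_g(Z_{c_0})\ge A_g(c_0)\ge\alpha/k$ by (11). If call $j$ is valid and does not reject, then $\omega_{c_j}\ge\delta/2$. Lemma 8(a) gives $\omega_{c_{j+1}}\ge\delta/4\ge\alpha/k$, so call $j+1$ is valid.

Suppose that $\omega\ge\delta$. Then $g(r>0)\ge\delta$, so $c_0>0$ by (11). Every $\omega_{c_j}$ is at least $\delta$, and the test accepts.

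Conversely, suppose that the test accepts, and let $c=c_{j_*}$. By (11),
$$\delta/2\le A_g(Z_c)\le c_0/Z_c+\delta/4.$$
Hence $Z_c\le4c_0/\delta$, and the choice of $j_*$ gives $c\ge2e^{M_{\delta/4}}Z_c$. Lemma 8(b), with $\delta/4$ in place of $\delta$, shows that $\omega\ge\delta/4$. ∎

### A.7 Proof of Theorem 1

Part 3 is Lemma 7(a).

For part 2, run the test of Lemma 9 at levels $1/2,1/4,1/8,\dots$ until it accepts, say at level $\delta_*$. With probability at least $0.9$, no test errs. In that case $\delta_*\ge\frac12\min(\omega,1/2)$ and $\omega\ge\delta_*/4$. Apply Lemma 7(b) with lower bound $\delta_*/4$ and failure probability $0.1$. The tests cost $\delta_*^{-C}$ evaluations in total. The stated bound follows because $T$ is decreasing in $\delta$ and $T(\delta/8,\epsilon)\le T(\delta,\epsilon)^4$.

For part 1, proceed in the same way, but only test levels above $\epsilon/2$. If a test accepts, return one minus the estimate of $\omega$. If all tests reject, return 1. The last level is at most $\epsilon$, so in that case $\omega<\epsilon$ unless a test has erred. When no test errs, the level at which we stop is at least $\frac12\min\{1/2,\max(\omega,\epsilon)\}$, which gives the refined bound on the cost. On every run, all levels exceed $\epsilon/2$, so the cost is at most $\epsilon^{-C}$. ∎

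## B Details of the lower bounds

In each construction, $\tilde f$ is log-concave and is proportional to the standard Gaussian $g$ near the origin. So $g$ is its Laplace approximation.

**Proof of Theorem 2, part 1.** We use random polytopes in the style of Nazarov (2003). For small $p$, let $t_p>0$ be the upper $p$-quantile of $N(0,1)$, and let $\sigma=p^{-1}g\otimes\mathrm{Leb}$ on $\mathbb R^d\times[0,1]$. Draw a Poisson process $(\zeta_i,s_i)_{i\le N}$ with intensity $\lambda\sigma$, and set
$$\mathcal P=\{x:\ \zeta_i\cdot x\le t_p\sqrt d\ \text{ for all }i\},\qquad\tilde f=g\,1_{\mathcal P}.$$
Then $\omega=g(\mathcal P)$. We compare $\lambda_0=1/2$ with $\lambda_1=1/2+8\epsilon$.

Given $N$, the Gram matrix of the vectors $\zeta_i/\sqrt d$ tends to the identity as $d\to\infty$. Hence $g(\mathcal P)\to(1-p)^N$ in probability. As $p\to0$, we have $(1-p)^N\to e^{-\lambda}$ in probability. Choose $p$ small and then $d$ large, so that $|\omega-e^{-\lambda}|\le\epsilon$ with probability $0.99$ for both values of $\lambda$.

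On this event $\omega>1/2$. Also $e^{-\lambda_0}-e^{-\lambda_1}>4\epsilon$. A correct algorithm therefore identifies $\lambda$ with probability at least $0.74$ under each hypothesis.

Give the algorithm a stronger oracle. On a query $x$, the oracle scans the not yet explored part of $\{\zeta:\zeta\cdot x>t_p\sqrt d\}\times[0,1]$ in increasing order of $s$. It stops at the first Poisson point and reveals it, or reports that there is none. These answers determine $\tilde f(x)$.

Given the past, the process on the unexplored region is still Poisson with intensity $\lambda\sigma$. So the $\sigma$-volume scanned is a censored $\mathrm{Exp}(\lambda)$ variable, and given this volume the answer has a law that does not depend on $\lambda$. Each query thus adds at most
$$KL(\mathrm{Exp}(\lambda_0),\mathrm{Exp}(\lambda_1))=16\epsilon-\log(1+16\epsilon)\le128\epsilon^2$$
to the divergence between the two transcripts. After $n$ queries, their total variation distance must be at least $0.48$. Pinsker's inequality gives $128n\epsilon^2\ge2(0.48)^2$. ∎

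The other two parts use the convex Huber function
$$\varphi_a(t)=\tfrac12t^2-\tfrac12(|t|-a)_+^2.$$
It satisfies $0\le\varphi_a(t)\le t^2/2$ and $a|t|-a^2/2\le\varphi_a(t)\le a|t|$. In particular,
$$2/a\le\int e^{-\varphi_a}\le2e^{a^2/2}/a.\tag{12}$$

**Proof of part 2.** Let $R=1/(4\epsilon)$, and compare $e^{-\varphi_a}$ with $e^{-\varphi_a}1_{[-R,R]}$. By (12), the first normalized density is at most $a/2$ everywhere, so its overlap with $g$ is below $\epsilon$ for small $a$. The second has normalizing constant at most $2R$, so its overlap is at least
$$\frac1{2R}\int_{-R}^Re^{-t^2/2}dt\ge\frac1R=4\epsilon.$$
A correct algorithm must distinguish the two targets. They give the same answers unless a draw falls outside $[-R,R]$, so this must happen with probability at least $1/2$. With $n$ draws, this forces $2ne^{-R^2/2}\ge1/2$. ∎

**Proof of part 3.** Let $u$ be a uniformly random unit vector, and set
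$$\phi_f(x)=\tfrac12\big(|x|^2-(u\cdot x)^2\big)+\varphi_\delta(u\cdot x).$$
By (12) and $\varphi_\delta(t)\le t^2/2$, we have $f\ge\frac12\sqrt{2\pi}\,e^{-\delta^2/2}\delta\,g\ge\delta g$. Hence $\omega\ge\delta$.

Under $f$, the density of $u\cdot x$ is at most $\delta/2$. For large $d$, the event
$$\{\,|u\cdot x|\ge1/(10\delta),\ \ |x|^2\le2d\,\}$$
therefore has $f$-probability at least $0.85$. The output of a correct sampler lies in it with probability at least $0.6$.

A query at $x$ reveals no more than $u\cdot x$, so suppose that it reveals this number. Orthonormalize the $n$ queries and the output in order, adding arbitrary vectors where needed, to get $e_1,\dots,e_{n+1}$. Given the first $j$ coordinates $u\cdot e_i$, the rest of $u$ is uniform on a sphere orthogonal to $e_1,\dots,e_j$. By induction, $(u\cdot e_i)_{i\le n+1}$ has the law of the first $n+1$ coordinates of a uniform unit vector. Thus
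$$\mathbb E\sum_{i\le n+1}(u\cdot e_i)^2=\frac{n+1}d.$$
When the output $x$ lies in the event above, the sum is at least $(u\cdot x)^2/|x|^2\ge1/(200\delta^2d)$. It follows that $n+1\ge0.003\,\delta^{-2}$. ∎
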